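\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathds{1}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\eps}{\varepsilon}

\title{Global hierarchical null controllability of a degenerate parabolic equation with a bounded, uniformly positive nonlocal coefficient}
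\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study a one-dimensional, weakly or strongly degenerate parabolic equation with diffusion coefficient $a(x)\ell(\int_0^1y\,dx)$, controlled by one \emph{leader} and $N$ \emph{followers}. We assume that $\ell$ is nonconstant, of class $C^2$ with bounded derivative, and lies between two positive constants, and that the followers' targets decay at a suitable exponential rate at the final time. We prove that the leader can drive every initial state of finite energy to zero, in any time, with the followers at a Nash quasi-equilibrium. The size of the data, the position of the control and observation regions and the cost weights are arbitrary. We obtain a true Nash equilibrium for almost all weights. We obtain one for all weights if $\ell$ has different limits at $\pm\infty$, or if the followers share an open observation region that meets the leader's region. The leader prescribes the total mass and makes it oscillate, so that the nonlinearity averages out. The resulting linear system is treated by a spectral method.
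\end{abstract}

\textbf{MSC Classification (2020)}: Primary: 35K65, 93B05; Secondary: 93C10, 91A65.

\textbf{Keywords}: Degenerate parabolic equations, nonlocal diffusion, global controllability, Stackelberg--Nash strategy, averaging.

\section{Introduction}

Given $T>0$ and $N\ge1$, we consider in $Q=(0,1)\times(0,T)$ the problem
\begin{equation}\label{pde}
\left\{\begin{aligned}
&y_t-\Big(a(x)\,\ell\Big(\int_0^1y\,dx\Big)y_x\Big)_x=h\one_{\cO}+\sum_{i=1}^Nv^i\one_{\cO_i}&&\text{in }Q,\\
&y(1,t)=0,\qquad\begin{cases}y(0,t)=0&\text{if }K<1,\\ (ay_x)(0,t)=0&\text{if }K\ge1,\end{cases}&&\text{on }(0,T),\\
&y(\cdot,0)=y_0&&\text{in }(0,1).
\end{aligned}\right.
\end{equation}
The leader $h$ acts on a nonempty open set $\cO\subset(0,1)$, and the followers $v^i$ act on measurable sets $\cO_i\subset(0,1)$. Throughout the paper,
\begin{equation}\label{hypa}
a\in C([0,1])\cap C^1((0,1]),\qquad a>0\ \text{ and }\ x|a'|\le Ka\ \text{ in }(0,1],\qquad 0\le K<2.
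\end{equation}
This covers the weakly ($K<1$) and strongly ($K\ge1$) degenerate coefficients of \cite{ACF}. The initial state belongs to the energy space $H^1_a(0,1)$, recalled in Section \ref{sec:nash}. Diffusion rates that depend on the total mass occur in population models, see \cite{CL}. For our global results we assume
\begin{equation}\label{hypl}
\ell\in C^2(\R),\qquad \ell'\in L^\infty(\R),\qquad 0<\ell_0\le\ell\le\ell_1<\infty.
\end{equation}

Follower $i$ wants the state to stay near a target $y_{i,d}$ on a measurable set $\cO_{i,d}\subset(0,1)$. It chooses $v^i\in\mathcal V_i=L^2(\cO_i\times(0,T))$ and pays
\begin{equation}\label{cost}
J_i(h,v)=\frac{\alpha_i}{2}\int_{\cO_{i,d}\times(0,T)}|y-y_{i,d}|^2\,dxdt+\frac{\mu_i}{2}\int_{\cO_i\times(0,T)}|v^i|^2\,dxdt,
\end{equation}
where $\alpha_i,\mu_i>0$. We put $\eps_i=\alpha_i/\mu_i$ and $\eps=(\eps_1,\dots,\eps_N)$. We write $v=(v^i,v^{-i})$ to single out the $i$-th follower.

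\begin{definition}
Let $h\in L^2(\cO\times(0,T))$. We call $v$ a \emph{Nash equilibrium} associated with $h$ if $J_i(h,v)\le J_i(h,v^i+u,v^{-i})$ for all $i$ and all $u\in\mathcal V_i$. We call it a \emph{Nash quasi-equilibrium} if, for every $i$, the map $u\mapsto J_i(h,v^i+u,v^{-i})$ has zero derivative at $u=0$.
\end{definition}

The hierarchical null controllability problem asks for a leader control and an associated equilibrium, or quasi-equilibrium, such that $y(\cdot,T)=0$.

Hierarchical control of PDEs goes back to Lions \cite{Lions} and to D\'iaz and Lions \cite{DL}. Exact controllability under a Stackelberg--Nash strategy was obtained in \cite{AFS} for linear and semilinear heat equations, when the followers have a common observation region meeting $\cO$. Other configurations were treated in \cite{AFGS}, and degenerate equations in \cite{AAF}. For nonlocal diffusion with a single control, local null controllability was proved in \cite{FLM,DLV}.

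The closest work is that of L\'imaco, Barreira, Silva and Yapu \cite{LBSY}. They consider \eqref{pde} with $N=2$, $K<1$, $a'\ge0$, $\cO_{1,d}=\cO_{2,d}$ and $\cO_{1,d}\cap\cO\ne\emptyset$, for $\ell\in C^2$ with bounded derivative and $\ell(0)>0$. Their main theorem gives null controllability with a quasi-equilibrium for small $y_0$ and for targets that decay like $e^{-c/(T-t)^4}$. They pass to Nash equilibria by taking $\mu_1,\mu_2$ large. The later papers \cite{GLY}, on degenerate systems in moving domains, and \cite{Loli}, on quasilinear systems, are also local. They too use a common observation region meeting $\cO$, and large $\mu_i$ for the Nash property. We know of no earlier hierarchical result for \eqref{pde} with large data.

Our main result is global, and it restricts neither the regions nor the weights.

\begin{theorem}\label{thm:global}
Assume \eqref{hypa} and \eqref{hypl}, and that $\ell$ is not constant. Let $T$, $N$, the sets $\cO,\cO_i,\cO_{i,d}$ and the weights $\alpha_i,\mu_i>0$ be arbitrary. Then there is $M>0$ with the following property. For every $y_0\in H^1_a(0,1)$ and all targets such that
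\begin{equation}\label{data}
\mathcal D:=\|y_0\|_{H^1_a}+\sum_{i=1}^N\big\|e^{M/(T-t)}y_{i,d}\big\|_{L^2(\cO_{i,d}\times(0,T))}<\infty,
\end{equation}
there are $h\in L^2(\cO\times(0,T))$ and an associated Nash quasi-equilibrium $v$ for which the solution of \eqref{pde} satisfies $y(\cdot,T)=0$.
\end{theorem}

The second result gives true equilibria, again for data of any size. We call a subset of $\R^N$ \emph{thin} if it is closed, has measure zero and does not contain the origin. We also use the condition
\begin{equation}\label{geo}
\begin{gathered}
\text{there is a nonempty open interval $I\subset\cO$ such that every linear combination}\\
\text{of the $\one_{\cO_{i,d}}$ that vanishes a.e.\ in $I$ vanishes a.e.\ in $(0,1)$.}
\end{gathered}
\end{equation}
It holds if the sets $\cO_{i,d}$ coincide and meet $\cO$ in a set of positive measure, as in \cite{LBSY}.

\begin{theorem}\label{thm:nash}
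Assume \eqref{hypa} and \eqref{hypl}; here $\ell$ may be constant. There is a thin set $\mathcal N$, depending only on $a,\ell,T$ and the regions, such that for $\eps\notin\mathcal N$ the conclusion of Theorem \ref{thm:global} holds with a Nash equilibrium $v$. More precisely,
\begin{equation}\label{growth}
J_i(h,v^i+u,v^{-i})\ge J_i(h,v)+\frac{\mu_i}{4}\|u\|_{\mathcal V_i}^2\qquad\text{for all }u\in\mathcal V_i,\ 1\le i\le N.
\end{equation}
One can take $\mathcal N=\emptyset$ if \eqref{geo} holds, and also if $\ell$ has different limits at $+\infty$ and $-\infty$.
\end{theorem}

Thus, under \eqref{hypl} and in the geometry of \cite{LBSY}, neither small data nor large $\mu_i$ are needed. If we only know that $\ell(0)>0$, the equation need not be parabolic for large states, and our statement is local.

\begin{theorem}\label{thm:local}
Assume \eqref{hypa}, $\ell\in C^2(\R)$ and $\ell(0)>0$. There is a thin set $\mathcal N_0$, empty under \eqref{geo}, with the following property. For $\eps\notin\mathcal N_0$ there are $M,\delta>0$ such that the conclusion of Theorem \ref{thm:global} holds whenever $\mathcal D\le\delta$.
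\end{theorem}

Theorem \ref{thm:local} requires the weighted targets to be small. This is not written in the main theorem of \cite{LBSY}, but the inverse mapping argument given there needs it too.

The proofs start from the fact that the leader can prescribe the mass $m(t)=\int_0^1y\,dx$, by adding to the state a function supported in $\cO$. We let $m$ oscillate rapidly, with a distribution $\nu$ for which the nonlinear terms of the optimality system have small averages. The effective diffusion $\int\ell\,d\nu$ can then be tuned to avoid the exceptional parameters of the linear problem. Smoothing a nonlinearity by a fast signal is the \emph{dither} technique of Zames and Shneydor \cite{ZS}. Trajectories supported in the control region were used to exploit a nonlinearity in \cite{CGR}, as an instance of Coron's return method.

For the linear problem we combine the moment method \cite{FR} with spectral perturbation, as was done for a nonlocal equation in \cite{MT}, and with the spectral gap argument used for inertial manifolds \cite{FST}. Source terms are handled by weighted duality \cite{FI}, with weights derived from the control cost as in \cite{LTT}.

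\medskip
\noindent\textbf{Outline of the paper.} Section \ref{sec:nash} reduces the problem to an optimality system with prescribed mass. Section \ref{sec:lin} treats the linear system. The three theorems are proved in Section \ref{sec:nonlin}, and Section \ref{sec:comments} contains comments and open questions. The appendices deal with the spectrum of the diffusion operator, with unique continuation and with well-posedness.

\section{Nash equilibria and the optimality system}\label{sec:nash}

We assume \eqref{hypl} from now on; Theorem \ref{thm:local} will be reduced to this case. Let $H=L^2(0,1)$, with product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and put $\langle u\rangle=\int_0^1u\,dx$. The space $V=H^1_a(0,1)$ consists of the $u\in H$ that are locally absolutely continuous in $(0,1]$ and satisfy $\sqrt a\,u_x\in H$, $u(1)=0$ and, if $K<1$, $u(0)=0$. We set
\[
\fa(u,w)=\int_0^1a\,u_xw_x\,dx,\qquad \|u\|_V^2=\fa(u,u).
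\]
The embedding $V\subset H$ is compact (Appendix \ref{app:spec}). The form $\fa$ defines a positive self-adjoint operator $Au=-(au_x)_x$, with the boundary conditions of \eqref{pde}. Let
\[
\cW=H^1(0,T;H)\cap L^2(0,T;D(A))\subset C([0,T];V).
\]
By the Aubin--Lions lemma, $\cW$ embeds compactly in $C([0,T];H)$ and in $L^4(0,T;V)$. If $b=b(t)$ is measurable and $\ell_0\le b\le\ell_1$, the problem $u_t+bAu=f\in L^2(Q)$, $u(0)=u_0\in V$, has a unique solution in $\cW$, and
\begin{equation}\label{maxreg}
\|u\|_{\cW}\le C\big(\|u_0\|_V+\|f\|_{L^2(Q)}\big)
\end{equation}
with $C$ independent of $b$. This follows from the case $b=1$ by a change of time.

\begin{proposition}\label{prop:wp}
For $y_0\in V$ and $f\in L^2(Q)$, the problem $y_t+\ell(\langle y\rangle)Ay=f$, $y(0)=y_0$, has a unique solution $y\in\cW$. If $y+w$ is the solution for $f+u$, then $\|w\|_{\cW}\le C\|u\|_{L^2(Q)}$. The constant does not depend on $u$, and it is uniform for $y$ in bounded subsets of $\cW$.
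\end{proposition}

The proof is in Appendix \ref{app:wp}.

\subsection{A criterion for quasi-equilibrium}

The optimality system, derived in \cite{LBSY} for $N=2$, reads as follows, with $m=\langle y\rangle$:
\begin{equation}\label{opt}
\left\{\begin{aligned}
&y_t+\ell(m)Ay+\sum_i\eps_i\one_{\cO_i}q^i=h\one_{\cO},\\
&-q^i_t+\ell(m)Aq^i+\ell'(m)\,\fa(y,q^i)=\one_{\cO_{i,d}}(y-y_{i,d}),\\
&y(0)=y_0,\qquad q^i(T)=0.
\end{aligned}\right.
\end{equation}
We need an exact formula for the cost of a deviation.

\begin{lemma}\label{lem:dev}
Let $(y,q^1,\dots,q^N)\in\cW^{N+1}$ solve \eqref{opt}, and put $v^i=-\eps_iq^i\one_{\cO_i}$. For $u\in\mathcal V_i$, let $y+w$ be the state for $(h,v^i+u,v^{-i})$, and let $r=\langle w\rangle$. Then
\begin{equation}\label{identity}
J_i(h,v^i+u,v^{-i})-J_i(h,v)=\frac{\alpha_i}{2}\|w\one_{\cO_{i,d}}\|_{L^2(Q)}^2+\frac{\mu_i}{2}\|u\|_{\mathcal V_i}^2-\alpha_i\mathcal Q_i(u),
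\end{equation}
where
\[
\mathcal Q_i(u)=\int_0^T\Big\{\big[\ell(m+r)-\ell(m)\big]\fa(w,q^i)+\big[\ell(m+r)-\ell(m)-\ell'(m)r\big]\fa(y,q^i)\Big\}dt.
\]
In particular, $v$ is a Nash quasi-equilibrium.
\end{lemma}

\begin{proof}
We have $w(0)=0$ and
\begin{equation}\label{eqw}
w_t+\ell(m+r)Aw+[\ell(m+r)-\ell(m)]Ay=u\one_{\cO_i}.
\end{equation}
Multiplying the equation for $q^i$ by $w$ gives
\begin{align*}
\int_{\cO_{i,d}\times(0,T)}(y-y_{i,d})w&=\int_0^T\big(w_t+\ell(m)Aw+\ell'(m)rAy,\,q^i\big)dt\\
&=\int_{\cO_i\times(0,T)}uq^i-\mathcal Q_i(u).
\end{align*}
Expand the squares in \eqref{cost} and use $\mu_iv^i=-\alpha_iq^i$ on $\cO_i$ to get \eqref{identity}. By Proposition \ref{prop:wp} and Taylor's formula, the right side of \eqref{identity} is $O(\|u\|^2_{\mathcal V_i})$ as $u\to0$.
\end{proof}

\subsection{Prescribing the mass}

Fix $\chi\in C_c^\infty(\cO)$ with $\langle\chi\rangle=1$. Put $\Pi u=u-\langle u\rangle\chi$, so that $\Pi^*u=u-(\chi,u)$. Let $m\in C^1([0,T])$ be a \emph{given} function with $m(0)=\langle y_0\rangle$ and $m(T)=0$. Consider
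\begin{equation}\label{red}
\left\{\begin{aligned}
&z_t+\ell(m)Az+\sum_i\eps_i\one_{\cO_i}q^i=g\one_{\cO},\\
&-q^i_t+\ell(m)Aq^i+\ell'(m)\,\fa(\Pi z+m\chi,q^i)=\one_{\cO_{i,d}}(\Pi z+m\chi-y_{i,d}),\\
&z(0)=y_0,\qquad z(T)=0,\qquad q^i(T)=0.
\end{aligned}\right.
\end{equation}

\begin{lemma}\label{lem:mass}
Let $(z,q)\in\cW^{N+1}$ and $g\in L^2(\cO\times(0,T))$ solve \eqref{red}, and put $y=\Pi z+m\chi$. Then $\langle y\rangle=m$, $y(T)=0$, and $(y,q)$ solves \eqref{opt} for some $h\in L^2(\cO\times(0,T))$.
\end{lemma}

\begin{proof}
Write $y=z+c\chi$ with $c=m-\langle z\rangle\in H^1(0,T)$. Then $\langle y\rangle=m$ and $c(0)=c(T)=0$. Since $A\chi\in H$ is supported in $\cO$, we can take $h=g+c'\chi+\ell(m)\,c\,A\chi$.
\end{proof}

\section{Null controllability of the linear system}\label{sec:lin}

\subsection{Preliminaries}

Given $T_1\in[T/2,T)$ and $\gamma\in[\ell_0,\ell_1]$, let
\begin{equation}\label{defb}
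b=\gamma\ \text{ on }(0,T_1),\qquad b=\ell(0)\ \text{ on }(T_1,T).
\end{equation}
Averaging \eqref{red} will lead to the linear system
\begin{equation}\label{lin}
\left\{\begin{aligned}
&z_t+bAz+\sum_i\eps_i\one_{\cO_i}q^i=g\one_{\cO}+f_0,&&z(0)=y_0,\\
&-q^i_t+bAq^i-\one_{\cO_{i,d}}\Pi z=f_i,&&q^i(T)=0.
\end{aligned}\right.
\end{equation}
The adjoint operator acts on functions $X=(\phi,\psi^1,\dots,\psi^N)$ with values in $\bH=H^{N+1}$:
\[
\mathcal L^*X=\Big(-\phi_t+bA\phi-\Pi^*\sum_i\one_{\cO_{i,d}}\psi^i,\ \big(\psi^i_t+bA\psi^i+\eps_i\one_{\cO_i}\phi\big)_{i}\Big).
\]
Put $\bA=\operatorname{diag}(A,-A,\dots,-A)$ and, for $\kappa\in\R^N$,
\[
B_\kappa X=-\Big(\Pi^*\sum_i\one_{\cO_{i,d}}\psi^i,\ \kappa_1\one_{\cO_1}\phi,\dots,\kappa_N\one_{\cO_N}\phi\Big).
\]
If we take $\int_0^tb$ as the new time and divide $\psi$ by $\gamma$, we obtain
\begin{equation}\label{rescaled}
X'=\Big(\bA+\frac{\gamma}{b}B_\kappa\Big)X+G,\qquad \kappa=\frac{\eps}{\gamma^2},
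\end{equation}
where the components of $G$ are bounded multiples of those of $\mathcal L^*X$. A solution of such an equation is a continuous $\bH$-valued function that satisfies it when tested against $D(\bA)$.

Let $(e_k)$ be an orthonormal basis of eigenfunctions of $A$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. The next lemma is proved in Appendix \ref{app:spec}.

\begin{lemma}\label{lem:spec}
There are $c,C>0$ and $c_\cO\in(0,1]$ such that, for all $j,k\ge1$,
\[
ck^2\le\lambda_k\le Ck^2,\qquad|\lambda_j-\lambda_k|\ge c|j^2-k^2|,\qquad\|e_k\|_{L^2(\cO)}\ge c_\cO.
\]
\end{lemma}

Fix $c_0>0$ with $\lambda_{k+1}-\lambda_k\ge2c_0(k+1)$ for all $k$. Given $\beta\ge1$, choose an integer $k_0$ such that
\begin{equation}\label{k0}
c_0k_0\ge8\beta,\qquad\sum_{k>k_0}\Big(\frac{2\beta}{c_0k}\Big)^2\le\Big(\frac{c_\cO}{4}\Big)^2.
\end{equation}
Put $\omega=(\lambda_{k_0+1}+\lambda_{k_0})/2$ and $d=(\lambda_{k_0+1}-\lambda_{k_0})/2\ge8\beta$. Let $P_k^0$ be the orthogonal projection of $\bH$ onto the line spanned by $(e_k,0)$. Set $\bP^+=\sum_{k>k_0}P_k^0$ and $\bP^-=\mathrm{Id}-\bP^+$.

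Let $B$ be any real operator on $\bH$ with $\|B\|\le\beta$. After complexification, $\bA+B$ has compact resolvent, and its spectrum lies within distance $\beta$ of $\{\pm\lambda_k\}$. If $s\in\mathbb C$ is at distance $D\ge2\beta$ from $\{\pm\lambda_k\}$, the Neumann series gives
\begin{equation}\label{resolvent}
\|(s-\bA-B)^{-1}\|\le\frac2D,\qquad\|(s-\bA-B)^{-1}-(s-\bA)^{-1}\|\le\frac{2\beta}{D^2}.
\end{equation}
Denote by $P_\zeta$ the Riesz projection of an eigenvalue $\zeta$ of $\bA+B$. We count eigenvalues with algebraic multiplicity, and we use three facts.
\begin{itemize}
\item[(P1)] For $k>k_0$ there is exactly one eigenvalue $\zeta_k$ within $\beta$ of $\lambda_k$, and it is real. There are exactly $N$ within $\beta$ of $-\lambda_k$. The remaining $(N+1)k_0$ eigenvalues lie in $|s|<\omega$.
\item[(P2)] The projections $P_k:=P_{\zeta_k}$ satisfy $\|P_k-P_k^0\|\le2\beta/(c_0k)$.
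\item[(P3)] If $P_\zeta Y=0$ for every eigenvalue $\zeta$, then $Y=0$.
\end{itemize}
For (P1), the ranks of the Riesz projections of $\bA+\vartheta B$ for the circles $|s\mp\lambda_k|=c_0k$ and $|s|=\omega$ do not depend on $\vartheta\in[0,1]$, and the spectrum is symmetric about $\R$. Integrating \eqref{resolvent} over $|s-\lambda_k|=c_0k$ gives (P2). In (P3), the function $(s-\bA-B)^{-1}Y$ is entire. It tends to zero on the circles $|s|=(\lambda_j+\lambda_{j+1})/2$, so it vanishes.

Put $[Y]_B=(\sum_{k>k_0}\|P_kY\|^2)^{1/2}$. From (P2), \eqref{k0} and Lemma \ref{lem:spec} we get, for $Y=(\phi,\psi)$,
\begin{gather}
\|\bP^+Y\|\le[Y]_B+\tfrac14\|Y\|,\label{close}\\
\|\phi\|_{L^2(\cO)}\ge\tfrac12c_\cO\|Y\|\qquad\text{if }Y=P_kY,\ k>k_0.\label{seen}
\end{gather}

\subsection{Observability estimates}

We first isolate single modes by averaging in time, using a classical multiplier (see \cite{LK}).

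\begin{lemma}\label{lem:filter}
Let $\tau>0$, and let $\Phi$ be entire with $|\Phi(s)|\le c_1e^{c_2\sqrt{|s|}}$. There are an even probability measure on $[-\tau,\tau]$, with Laplace transform $\Psi_\tau$, and a function $\Theta$ with $\|\Theta\|_{L^2(-\tau,\tau)}\le Cc_1e^{C/\tau}$, where $C=C(c_2)$, such that
\[
P_\zeta\int_{-\tau}^{\tau}\Theta(t)X(t_0+t)\,dt=(\Phi\Psi_\tau)(\bA_\zeta)\,P_\zeta X(t_0)
\]
for every eigenvalue $\zeta$ and every solution of $X'=(\bA+B)X$ on $[t_0-\tau,t_0+\tau]$. Here $\bA_\zeta$ is the restriction of $\bA+B$ to the range of $P_\zeta$.
\end{lemma}

\begin{proof}
Let $D=e(c_2+1)^2$, $J=\lceil D/\tau\rceil$ and
\[
\Psi_\tau(s)=\prod_{j>J}\frac{\sinh(Ds/j^2)}{Ds/j^2}.
\]
This is the Laplace transform of a convolution of centered uniform laws. Its support lies in $[-\tau,\tau]$, because $\sum_{j>J}D/j^2\le\tau$. For imaginary $s$ every factor has modulus at most $1$, and those with $j\le(c_2+1)\sqrt{|s|}$ have modulus at most $1/e$. Hence $|\Phi\Psi_\tau|\le c_1e^{J+1-\sqrt{|s|}}$ on the imaginary axis.

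Since $\Phi\Psi_\tau$ has exponential type at most $\tau$, the Paley--Wiener theorem gives $(\Phi\Psi_\tau)(s)=\int_{-\tau}^\tau\Theta(t)e^{st}dt$, with the stated bound on $\Theta$. Finally, $P_\zeta X(t_0+t)=e^{t\bA_\zeta}P_\zeta X(t_0)$.
\end{proof}

\begin{lemma}\label{lem:high}
There is $C>0$, uniform for $\|B\|\le\beta$, such that every solution of $X'=(\bA+B)X$ on an interval $[t,t+\delta]$ satisfies
\[
[X(t)]_B\le Ce^{C/\delta}\|\phi\|_{L^2(\cO\times(t,t+\delta))}.
\]
\end{lemma}

\begin{proof}
For an eigenvalue $\zeta$, define
\begin{equation}\label{product}
\Phi_\zeta(s)=\prod_{\zeta'\ne\zeta}\Big(1+\frac{s-\zeta}{\zeta-\zeta'}\Big),
\end{equation}
where $\zeta'$ runs over the other eigenvalues, with multiplicity. Let $j,k>k_0$. By (P1) and Lemma \ref{lem:spec}, $|\zeta_k-\zeta_j|\ge c|j-k|^2$. The eigenvalues near $-\lambda_j$ are at distance at least $cj^2$ from $\zeta_k$, and those in $|s|<\omega$ are at distance at least $1$. Since $\prod_{l\ge1}(1+x/l^2)\le e^{\pi\sqrt x}$ for $x\ge0$, we get
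\[
|\Phi_{\zeta_k}(s)|\le e^{C\sqrt{|s-\zeta_k|}}\le e^{Ck}e^{C\sqrt{|s|}},
\]
with constants independent of $k$.

Apply Lemma \ref{lem:filter} with $\Phi=\Phi_{\zeta_k}$, $\tau=\delta/2$ and $t_0=t+\tau$. The function $\Phi_{\zeta_k}$ equals $1$ at $\zeta_k$ and vanishes at each other eigenvalue to the order of its multiplicity. By (P3),
\[
\int_{-\tau}^\tau\Theta(t')X(t_0+t')\,dt'=\Psi_\tau(\zeta_k)P_kX(t_0).
\]
Moreover $\Psi_\tau(\zeta_k)\ge1$, because $\zeta_k$ is real. Using \eqref{seen} and $P_kX(t)=e^{-\zeta_k\delta/2}P_kX(t_0)$, we obtain
\[
\|P_kX(t)\|\le Ce^{C/\delta+Ck-ck^2\delta}\|\phi\|_{L^2(\cO\times(t,t+\delta))}.
\]
Summing the squares over $k>k_0$ proves the lemma.
\end{proof}

The other modes are determined by their initial values.

\begin{lemma}\label{lem:gap}
Let $B(\cdot)$ be piecewise constant on $[0,\tau]$ with $\|B(t)\|\le\beta$, and let $B$ be as above.
\begin{itemize}
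\item[(i)] For $G\in L^2(0,\tau;\bH)$, the equation $X'=(\bA+B(t))X+G$ has a solution with $\bP^-X(0)=0$ and $\sup\|X\|\le2e^{\omega\tau}\|G\|_{L^1(0,\tau;\bH)}$.
\item[(ii)] Every solution with $G=0$ satisfies
\[
\sup_{[0,\tau]}\|X\|\le2e^{\omega\tau}\|\bP^-X(0)\|+2[X(\tau)]_B.
\]
\item[(iii)] For $\xi\in H_0:=\operatorname{span}(e_1,\dots,e_{k_0})$ there is a solution $X_\xi=(\phi_\xi,\psi_\xi)$ of $X'=(\bA+B)X$ on $[0,\infty)$ with $\bP^-X_\xi(0)=(\xi,0)$ and $[X_\xi(t)]_B=0$ for all $t$. It is linear in $\xi$ and analytic in $B$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $F=B(\cdot)X+G$. The solutions with $\bP^-X(0)=X^-$ and $\bP^+X(\tau)=X^+$ are exactly the continuous solutions of
\[
X(t)=e^{t\bA}X^-+e^{(t-\tau)\bA}X^++\int_0^te^{(t-t')\bA}\bP^-F(t')\,dt'-\int_t^\tau e^{(t-t')\bA}\bP^+F(t')\,dt'.
\]
For $t\ge0$ we have $\|e^{t\bA}\bP^-\|\le e^{(\omega-d)t}$ and $\|e^{-t\bA}\bP^+\|\le e^{-(\omega+d)t}$. In the norm $|X|_\omega=\sup e^{-\omega t}\|X(t)\|$, the right side is therefore a contraction with constant $2\beta/d\le1/4$. Thus there is a unique solution, and
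\[
|X|_\omega\le\tfrac43\big(\|X^-\|+e^{-\omega\tau}\|X^+\|+\|G\|_{L^1}\big).
\]
Taking $X^\pm=0$ gives (i). For (ii), note that \eqref{close} gives $e^{-\omega\tau}\|X^+\|\le e^{-\omega\tau}[X(\tau)]_B+\frac14|X|_\omega$, and absorb the last term.

For (iii), solve the same equation with $\tau=\infty$, $G=0$, $X^-=(\xi,0)$ and no term in $X^+$. The Neumann series gives linearity and analyticity. Since $P_kX_\xi(t)=e^{\zeta_kt}P_kX_\xi(0)$, $\zeta_k>\omega$ and $|X_\xi|_\omega<\infty$, we have $P_kX_\xi=0$ for $k>k_0$.
\end{proof}

Put $\tau_0=\ell_0T/4$. Let $\cE$ be the set of $\kappa\in\R^N$ for which $X'=(\bA+B_\kappa)X$ has a nonzero solution on $[0,\tau_0]$ with
\begin{equation}\label{invisible}
\psi(0)=0,\qquad\phi=0\ \text{ in }\cO\times(0,\tau_0).
\end{equation}

\begin{proposition}\label{prop:E}
If $\|B_\kappa\|\le\beta$, then $\kappa\notin\cE$ if and only if the quadratic form $\xi\mapsto\|\phi_\xi\|^2_{L^2(\cO\times(0,\tau_0))}$, built with $B=B_\kappa$, is positive definite on $H_0$. The set $\cE$ is thin. For each $\eps$, only finitely many $\gamma\in[\ell_0,\ell_1]$ satisfy $\eps/\gamma^2\in\cE$. Under \eqref{geo}, $\cE=\emptyset$.
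\end{proposition}

\begin{proof}
If the form vanishes at some $\xi\ne0$, then $X_\xi$ shows that $\kappa\in\cE$. Conversely, let $X\ne0$ satisfy \eqref{invisible}, and write $\bP^-X(0)=(\xi,0)$. By Lemma \ref{lem:high}, $[X(t)]_{B_\kappa}=0$ for $t<\tau_0$. Lemma \ref{lem:gap}(ii), applied to $X-X_\xi$, gives $X=X_\xi$. So $\xi\ne0$ and the form vanishes at $\xi$.

Take any open ball centered at the origin of $\R^N$, and choose $\beta$ accordingly. In this ball, $\cE$ is the zero set of the determinant of the form, which is real analytic in $\kappa$. For $\kappa=0$ we have $\psi_\xi=0$ and $\phi_\xi=\sum_{k\le k_0}(\xi,e_k)e^{\lambda_kt}e_k$. By Lemma \ref{lem:spec}, the determinant is then nonzero. Hence $\cE$ is thin, and it meets each segment starting at the origin in a finite set. The last assertion is proved in Appendix \ref{app:uc}.
\end{proof}

We call a compact set $\Gamma\subset[\ell_0,\ell_1]$ \emph{admissible} if $\eps/\gamma^2\notin\cE$ for all $\gamma\in\Gamma$.

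\begin{proposition}\label{prop:obs}
Let $\Gamma$ be admissible. There is $C_*>0$ such that, for all $\gamma\in\Gamma$, $T_1\in[T/2,T)$, $T/2\le t<\tau\le T$ and $X\in\cW^{N+1}$ with $\psi(0)=0$,
\[
\sup_{[0,t]}\|X\|\le C_*e^{C_*/(\tau-t)}\Big(\|\phi\|_{L^2(\cO\times(0,\tau))}+\|\mathcal L^*X\|_{L^2(0,\tau;\bH)}\Big).
\]
\end{proposition}

\begin{proof}
We pass to \eqref{rescaled}, which changes lengths and norms by bounded factors, and keep the names $t,\tau$. Then $t\ge2\tau_0$. The operator $B(\cdot)=(\gamma/b)B_\kappa$ has at most one jump, and it equals $B_\kappa$ on $(0,2\tau_0)$. Choose $\beta$ bounding its norm for all $\gamma\in\Gamma$. After subtracting the solution of Lemma \ref{lem:gap}(i), we may assume that $G=0$. Put $\mathcal J=\|\phi\|_{L^2(\cO\times(0,\tau))}$ and $\bP^-X(0)=(\xi,0)$.

By Lemmas \ref{lem:gap} and \ref{lem:high},
\[
\sup_{[0,\tau_0]}\|X-X_\xi\|\le2[X(\tau_0)]_{B_\kappa}\le C\mathcal J.
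\]
Hence $\|\phi_\xi\|_{L^2(\cO\times(0,\tau_0))}\le C\mathcal J$. Proposition \ref{prop:E} and the compactness of $\Gamma$ give $\|\xi\|\le C\mathcal J$.

On one of the two halves of $(t,\tau)$, say $(t',t'+\delta)$, the operator $B(\cdot)$ is a constant $B$. Lemma \ref{lem:high} gives $[X(t')]_B\le Ce^{C/\delta}\mathcal J$. Lemma \ref{lem:gap}(ii) on $[0,t']$ completes the proof.
\end{proof}

\subsection{Null controllability with source terms}

Fix an admissible $\Gamma$, and put
\[
\rho(t)=e^{6C_*/(T-t)},\qquad M=42\,C_*,\qquad\text{so that }\ \rho^7=e^{M/(T-t)}.
\]
We use the following spaces, with their natural norms:
\begin{gather*}
\cF=\{f:\rho^7f\in L^2(0,T;\bH)\},\qquad\cY=\{U:\rho^4U\in\cW^{N+1}\},\\
\cX=\{U:\rho^4U\in L^4(0,T;V^{N+1})\}.
\end{gather*}
The embedding $\cY\subset\cX$ is compact, and $U(T)=0$ for every $U\in\cY$.

\begin{theorem}\label{thm:lin}
For $\gamma\in\Gamma$ and $T_1\in[T/2,T)$ there is a linear map $\cR:V\times\cF\to\cY$ such that $(z,q)=\cR(y_0,f)$ solves \eqref{lin} for some $g\in L^2(\cO\times(0,T))$, and
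\[
\|\cR(y_0,f)\|_{\cX}+\|\cR(y_0,f)\|_{\cY}\le C_0\big(\|y_0\|_V+\|f\|_{\cF}\big).
\]
The constant $C_0$ does not depend on $\gamma\in\Gamma$ or on $T_1$.
\end{theorem}

\begin{proof}
For $X\in\cW^{N+1}$ with $\psi(0)=0$, put $\mathcal TX=(\rho^{-5}\mathcal L^*X,\rho^{-5}\phi|_{\cO})$. Apply Proposition \ref{prop:obs} with $\tau=t+(T-t)/6$. Since $e^{C_*/(\tau-t)}=\rho(t)$ and $\rho(\tau)^5=\rho(t)^6$, we get $\sup_{[0,t]}\|X\|\le C\rho(t)^7\|\mathcal TX\|_{L^2}$ for $t\ge T/2$. Therefore
\[
\|\phi(0)\|+\|\rho^{-7}X\|_{L^2(0,T;\bH)}\le C\|\mathcal TX\|_{L^2}.
\]
So $\mathcal TX\mapsto(y_0,\phi(0))+\int_0^T(f,X)\,dt$ is a well defined bounded functional on the range of $\mathcal T$. Write its Riesz representative in the closure of that range as $(\rho^5U,-\rho^5g)$. Then $U=(z,q)$ and $g$ are linear in $(y_0,f)$, and
\begin{gather*}
\|\rho^5U\|_{L^2}+\|\rho^5g\|_{L^2}\le C(\|y_0\|+\|f\|_{\cF}),\\
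\int_0^T(U,\mathcal L^*X)\,dt=\int_{\cO\times(0,T)}g\phi+(y_0,\phi(0))+\int_0^T(f,X)\,dt.
\end{gather*}
Test first with $X=(\phi,0)$, $\phi(T)=0$, and then with a single nonzero component $\psi^i$. We see that $z$ and $q^i$ solve their equations in \eqref{lin} by transposition, the coupling terms being regarded as $L^2$ sources. Hence $U\in\cW^{N+1}$ and \eqref{lin} holds.

Finally, let $\rho_k=\min(\rho^4,k)$, so that $|\rho_k'|\le C\rho^5$ uniformly in $k$. Apply \eqref{maxreg} to $\rho_kz$ and, backward in time, to $\rho_kq^i$. This gives $\|\rho_kU\|_{\cW^{N+1}}\le C(\|y_0\|_V+\|f\|_{\cF})$. Now let $k\to\infty$.
\end{proof}

\section{Null controllability of the nonlinear system}\label{sec:nonlin}

\subsection{Oscillating masses}

For a compactly supported probability measure $\nu$ on $\R$, put
\begin{gather*}
L_\nu(r)=\int\ell(m+r)\,d\nu(m),\qquad S_\nu(r)=\int m\,\ell(m+r)\,d\nu(m),\\
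\eta(\nu)=\sup_{\R}\big(|L_\nu'|+|L_\nu''|+|S_\nu'|+|S_\nu''|\big).
\end{gather*}
Let $\mathcal M$ be the set of such measures with $\int m\,d\nu=0$.

\begin{lemma}\label{lem:measures}
\begin{itemize}
\item[(i)] For $\vartheta\in(0,1)$ there are $\nu_j\in\mathcal M$ with $\eta(\nu_j)\to0$. If $\ell$ has limits $\ell_\pm$ at $\pm\infty$, then also $L_{\nu_j}(0)\to\vartheta\ell_++(1-\vartheta)\ell_-$.
\item[(ii)] For $\gamma_*\in(\inf\ell,\sup\ell)$ there is a sequence in $\mathcal M$ along which $L_{\nu}(0)\to\gamma_*$, $L_{\nu}'(0)\to0$ and $S_{\nu}'(0)\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take $0\le\varphi\in C_c^\infty(1,2)$ with integral $1$. Let $\nu_j^+$ be the probability measure on $[e^j,e^{2j}]$ with density $p_j(m)=(jm)^{-1}\varphi(j^{-1}\log m)$. Then
\[
\|(mp_j)'\|_{L^1}=\|\varphi'\|_{L^1}/j,\qquad|p_j'|+|p_j''|+|(mp_j)''|\le Cm^{-2}.
\]
Integrating by parts and using $|\ell|\le\ell_1$, we find $\eta(\nu_j^+)\le C/j$. Let $\nu_j^-$ be the image of $\nu_j^+$ under $m\mapsto-\vartheta m/(1-\vartheta)$. It satisfies the same bound, with $C$ depending on $\vartheta$. The measure $\nu_j=\vartheta\nu_j^++(1-\vartheta)\nu_j^-$ has mean zero and the required properties.

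(ii) For small $\delta>0$, let $m_1$ minimize $\ell(m)+\delta\log(1+m^2)$, and let $m_2$ maximize $\ell(m)-\delta\log(1+m^2)$. At both points, $|\ell'(m)|\le\delta$ and $|m\ell'(m)|\le2\delta$. As $\delta\to0$, $\ell(m_1)\to\inf\ell$ and $\ell(m_2)\to\sup\ell$. So some probability measure $\nu^0$ on $\{m_1,m_2\}$ has $L_{\nu^0}(0)=\gamma_*$.

It remains to correct the mean. Put $c=-\delta^{-1}(1-\delta)\int m\,d\nu^0$, and let $\nu^1$ be the translate by $c$ of a measure $\nu_j$ from (i). Then $L_{\nu^1}'(0)=L_{\nu_j}'(c)$ and $S_{\nu^1}'(0)=S_{\nu_j}'(c)+cL_{\nu_j}'(c)$. For large $j$ both have modulus at most $1$. The measure $\nu=(1-\delta)\nu^0+\delta\nu^1$ belongs to $\mathcal M$, and
\[
|L_\nu(0)-\gamma_*|\le\ell_1\delta,\qquad|L_\nu'(0)|\le2\delta,\qquad|S_\nu'(0)|\le3\delta.\qedhere
\]
\end{proof}

Given $\nu\in\mathcal M$, $T_1\in[T/2,T)$ and $y_0$, let $\mathfrak m$ be a bounded $1$-periodic function whose distribution over a period is $\nu$. Choose $m_n\in C^1([0,T])$ with $\|m_n-\mathfrak m(n\,\cdot)\|_{L^1(0,T_1)}\to0$ and
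\begin{equation}\label{mn}
m_n(0)=\langle y_0\rangle,\qquad m_n=0\ \text{ on }[T_1,T],\qquad|m_n|\le\max\big(|\langle y_0\rangle|,\|\mathfrak m\|_\infty\big).
\end{equation}
By periodic averaging and uniform continuity, every $F\in C(\R\times[0,T_1])$ satisfies
\begin{equation}\label{young}
F(m_n(t),t)\rightharpoonup\int F(m,t)\,d\nu(m)\qquad\text{weakly-$*$ in }L^\infty(0,T_1).
\end{equation}

\subsection{The fixed point argument}

\begin{proposition}\label{prop:fixed}
Let $\Gamma$ be admissible. There is $C_1>0$, independent of $y_0$, the targets, $T_1$, $\nu$ and $R$, with the following property. Suppose that $\nu\in\mathcal M$, $L_\nu(0)\in\Gamma$, $T_1\in[T/2,T)$, $R>0$ and
\begin{equation}\label{small}
C_1\Big(\mathcal D+\rho(T_1)^{-1}R^2+|L_\nu'(0)|R^2+\rho(T_1)^3|S_\nu'(0)|R\Big)<R.
\end{equation}
Then, for all large $n$, system \eqref{red} with $m=m_n$ has a solution $(z_n,q_n)$ for some $g_n\in L^2(\cO\times(0,T))$. The sequence $(z_n,q_n)$ is bounded in $\cW^{N+1}$, and
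\begin{equation}\label{bounds}
\|(z_n,q_n)\|_{L^4(0,T;V^{N+1})}\le(\ell_1/\ell_0)^{1/4}R,\qquad\|q_n^i\|_{L^4(T_1,T;V)}\le\rho(T_1)^{-4}R.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: change of time.} Let $b$ and $\cR$ correspond to $\gamma=L_\nu(0)$ and $T_1$. Put $\gamma_n=T_1^{-1}\int_0^{T_1}\ell(m_n)\,dt$, and define $b_n$ by \eqref{defb} with $\gamma_n$ in place of $\gamma$. Let
\[
\sigma_n(t)=\int_0^t\frac{\ell(m_n)}{b_n}\,dt',\qquad\theta_n=\sigma_n^{-1}.
\]
These maps preserve $[0,T_1]$, equal the identity on $[T_1,T]$, and have derivatives in $[\ell_0/\ell_1,\ell_1/\ell_0]$. By \eqref{young}, $\gamma_n\to\gamma$ and $\sigma_n\to\mathrm{id}$ uniformly.

If $F_n\rightharpoonup F$ in $L^2(0,T_1;H)$, then also $\theta_n'\,(F_n\circ\theta_n)\rightharpoonup F$. Indeed, this sequence is bounded, and its pairing with a continuous function $\varphi$ is $\int(F_n,\varphi\circ\sigma_n)\,dt$. Write $\tilde m_n=m_n\circ\theta_n$. It follows that, weakly-$*$ in $L^\infty(0,T_1)$,
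\begin{equation}\label{limits}
\theta_n'\rightharpoonup1,\quad\theta_n'\tilde m_n\rightharpoonup0,\quad\theta_n'\ell'(\tilde m_n)\rightharpoonup L_\nu'(0),\quad\theta_n'\tilde m_n\ell'(\tilde m_n)\rightharpoonup S_\nu'(0).
\end{equation}
Likewise, $\theta_n'\,(y_{i,d}\circ\theta_n)\rightharpoonup y_{i,d}$ in $L^2$.

For $U=(z,q)\in\cY$, define $f^n(U)$ by
\begin{align*}
f_0^n(U)&=(b-b_n)Az+(1-\theta_n')\sum_i\eps_i\one_{\cO_i}q^i,\\
f_i^n(U)&=(b-b_n)Aq^i+(\theta_n'-1)\one_{\cO_{i,d}}\Pi z+\theta_n'\one_{\cO_{i,d}}\big(\tilde m_n\chi-y_{i,d}\circ\theta_n\big)\\
&\quad-\theta_n'\,\ell'(\tilde m_n)\,\fa(\Pi z+\tilde m_n\chi,q^i).
\end{align*}
If $U=\cR(y_0,f^n(U))$, with control $g$, then the chain rule shows that $U\circ\sigma_n$ solves \eqref{red} with $m=m_n$ and control $\sigma_n'\,(g\circ\sigma_n)$.

\emph{Step 2: the averaged source.} Define $f(U)$ by $f_0(U)=0$ and
\[
f_i(U)=-\one_{\cO_{i,d}}y_{i,d}-\begin{cases}L_\nu'(0)\,\fa(\Pi z,q^i)+S_\nu'(0)\,\fa(\chi,q^i)&\text{on }(0,T_1),\\ \ell'(0)\,\fa(\Pi z,q^i)&\text{on }(T_1,T).\end{cases}
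\]
On $(T_1,T)$ we have $f^n(U)=f(U)$. If $\|U\|_{\cX}\le R$, then
\[
\|\rho^8\fa(\Pi z,q^i)\|_{L^2(0,T)}\le CR^2,\qquad\|\rho^4\fa(\chi,q^i)\|_{L^2(0,T)}\le CR.
\]
So, for a suitable $C_1$, the left side of \eqref{small} bounds $C_0(\|y_0\|_V+\|f(U)\|_{\cF})$. Hence
\begin{equation}\label{strict}
\|U\|_{\cX}\le R\quad\Longrightarrow\quad\|\cR(y_0,f(U))\|_{\cX}<R.
\end{equation}

\emph{Step 3: an invariant set.} For $U\in\cY$ with $\|U\|_{\cX}\le R$ we have
\[
\|f^n(U)\|_{\cF}\le C_2+C_2|\gamma_n-\gamma|\,\|U\|_{\cY}.
\]
Here $C_2$ depends on the data, $T_1$, $\nu$ and $R$, but not on $n$ or $U$. Put $\Lambda=C_0(\|y_0\|_V+C_2+1)$ and
\[
\mathcal K=\{U\in\cY:\ \|U\|_{\cX}\le R,\ \|U\|_{\cY}\le\Lambda\},\qquad\mathcal S_n(U)=\cR(y_0,f^n(U)).
\]
The set $\mathcal K$ is convex and compact in $\cX$. On it, convergence in $\cX$ implies weak convergence in $\cY$, and hence weak convergence of $f^n(U)$ in $\cF$ for fixed $n$. Since $\cR$ is compact as a map into $\cX$, the map $\mathcal S_n:\mathcal K\to\cX$ is continuous. For large $n$ we also have $\|\mathcal S_n(U)\|_{\cY}\le\Lambda$ on $\mathcal K$.

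Suppose that $\|\mathcal S_n(U_n)\|_{\cX}>R$ for some $U_n\in\mathcal K$ and infinitely many $n$. Along a subsequence, $U_n\to U$ in $\cX$, with $U\in\mathcal K$. On $(T_1,T)$, $\rho^7f^n(U_n)\to\rho^7f(U)$ in $L^2$. On $(0,T_1)$, the terms containing $b-b_n$ tend to zero. The other terms that involve $U_n$ are products of a coefficient from \eqref{limits} and a sequence that converges strongly in $L^2$. Thus $f^n(U_n)\rightharpoonup f(U)$ in $\cF$, and $\mathcal S_n(U_n)\to\cR(y_0,f(U))$ in $\cX$. This contradicts \eqref{strict}.

Therefore $\mathcal S_n(\mathcal K)\subset\mathcal K$ for large $n$, and Schauder's theorem gives a fixed point $U_n\in\mathcal K$. The functions $(z_n,q_n)=U_n\circ\sigma_n$ have all the stated properties.
\end{proof}

By Lemmas \ref{lem:mass} and \ref{lem:dev}, each $(z_n,q_n)$ yields a leader control $h_n$ and an associated quasi-equilibrium $v_n$. The state $y_n=\Pi z_n+m_n\chi$ vanishes at time $T$.

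\subsection{From quasi-equilibrium to equilibrium}

\begin{proposition}\label{prop:true}
For every $R>0$ there is $\eta_0\in(0,1]$, independent of $T_1$ and $\nu$, with the following property. If, in Proposition \ref{prop:fixed}, also $\eta(\nu)+\rho(T_1)^{-4}\le\eta_0$, then $(h_n,v_n)$ satisfies \eqref{growth} for all large $n$.
\end{proposition}

\begin{proof}
Suppose that \eqref{growth} fails for infinitely many $n$. We pass to subsequences without relabeling. By \eqref{identity}, there are an index $i$ and $u_n\in\mathcal V_i$ such that
\begin{equation}\label{bad}
\delta_n:=\|u_n\|_{\mathcal V_i}>0,\qquad\delta_n^{-2}\mathcal Q_i(u_n)>\frac{\mu_i}{4\alpha_i},
\end{equation}
where $\mathcal Q_i$ is computed at $(y_n,q_n)$. Write the perturbed state as $y_n+\delta_nw_n$, and let $r_n=\langle w_n\rangle$. The sequence $y_n$ is bounded in $\cW$, so $w_n$ is too, by Proposition \ref{prop:wp}. We may assume that $(w_n,z_n,q_n^i)\to(w,z,q)$ weakly in $\cW^3$, and strongly in $L^4(0,T;V)^3$ and $C([0,T];H)^3$. Then $r_n\to r=\langle w\rangle$ uniformly. We may also assume that $u_n/\delta_n\rightharpoonup u$, with $\|u\|_{\mathcal V_i}\le1$, and that $\delta_n\to\delta\in[0,\infty]$.

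Define
\begin{align*}
\Delta_{1,n}&=\frac{\ell(m_n+\delta_nr_n)-\ell(m_n)}{\delta_n}=r_n\int_0^1\ell'(m_n+\vartheta\delta_nr_n)\,d\vartheta,\\
\Delta_{2,n}&=\frac{\Delta_{1,n}-\ell'(m_n)r_n}{\delta_n}=r_n^2\int_0^1(1-\vartheta)\,\ell''(m_n+\vartheta\delta_nr_n)\,d\vartheta.
\end{align*}
Then
\begin{equation}\label{Qn}
\delta_n^{-2}\mathcal Q_i(u_n)=\int_0^T\Big\{\Delta_{1,n}\,\fa(w_n,q_n^i)+\Delta_{2,n}\,\fa(\Pi z_n,q_n^i)+m_n\Delta_{2,n}\,\fa(\chi,q_n^i)\Big\}dt.
\end{equation}
If $\delta=\infty$, then $\Delta_{1,n}$ and $\Delta_{2,n}$ tend to zero uniformly, because $\ell$ and $\ell'$ are bounded. This contradicts \eqref{bad}.

So $\delta<\infty$. For $k=1,2$, let $\Delta_k$ and $\Xi_k$ be the weak-$*$ limits of $\Delta_{k,n}$ and $m_n\Delta_{k,n}$. By \eqref{young}, on $(0,T_1)$,
\[
\Delta_1=r\int_0^1L_\nu'(\vartheta\delta r)\,d\vartheta,\qquad\Delta_2=r^2\int_0^1(1-\vartheta)L_\nu''(\vartheta\delta r)\,d\vartheta.
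\]
The same formulas with $S_\nu$ in place of $L_\nu$ give $\Xi_1$ and $\Xi_2$. On $(T_1,T)$ we have $m_n=0$, and \eqref{hypl} implies $|\ell(x)-\ell(0)-\ell'(0)x|\le Cx^2$ for all $x\in\R$. Hence
\begin{equation}\label{coef}
\begin{aligned}
&|\Delta_k|,\ |\Xi_k|\le\eta(\nu)\|w\|^k&&\text{on }(0,T_1),\\
&|\Delta_k|\le C\|w\|^k,\quad\Xi_k=0&&\text{on }(T_1,T).
\end{aligned}
\end{equation}
From here on the constants do not depend on $T_1$, $\nu$ or $\delta$.

Divide \eqref{eqw} by $\delta_n$ and pass to the limit in its weak form, using the strong convergence in $L^2(0,T;V)$. We obtain
\[
w_t+\bar bAw+\Delta_1A\Pi z+\Xi_1A\chi=u\one_{\cO_i},\qquad w(0)=0,
\]
where $\bar b\ge\ell_0$ is the weak-$*$ limit of $\ell(m_n+\delta_nr_n)$. Since $\eta(\nu)\le1$, multiplying by $w$ gives
\[
\frac{d}{dt}\|w\|^2+\ell_0\|w\|_V^2\le\|u\one_{\cO_i}\|^2+C\big(1+\|z\|_V^2\big)\|w\|^2.
\]
The bounds \eqref{bounds} pass to the limit. So Gronwall's lemma gives $\|w\|_{L^\infty(0,T;H)}+\|w\|_{L^2(0,T;V)}\le C(R)$.

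In \eqref{Qn}, the three factors $\fa(\cdot,\cdot)$ converge in $L^1(0,T)$. Using \eqref{coef} and \eqref{bounds}, we conclude that
\[
\lim_{n\to\infty}\delta_n^{-2}\mathcal Q_i(u_n)\le C(R)\big(\eta(\nu)+\rho(T_1)^{-4}\big).
\]
This contradicts \eqref{bad} if $\eta_0$ is chosen with $C(R)\eta_0<\min_i\mu_i/(4\alpha_i)$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Since $\ell$ is not constant, Proposition \ref{prop:E} gives $\gamma_*\in(\inf\ell,\sup\ell)$ with $\eps/\gamma_*^2\notin\cE$. Let $\Gamma$ be an admissible neighborhood of $\gamma_*$. This fixes $\rho$, $M$ and $C_1$, independently of the data.

Given data satisfying \eqref{data}, put $R=C_1\mathcal D+1$. Choose $T_1$ so close to $T$ that $C_1\rho(T_1)^{-1}R^2<1/2$. Lemma \ref{lem:measures}(ii) then gives $\nu\in\mathcal M$ such that $L_\nu(0)\in\Gamma$ and \eqref{small} holds. The conclusion follows from Proposition \ref{prop:fixed} and Lemmas \ref{lem:mass} and \ref{lem:dev}.
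\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nash}]
Take the measures $\nu_j$ of Lemma \ref{lem:measures}(i) with $\vartheta=1/2$. Along a subsequence, $L_{\nu_j}(0)\to\gamma_*\in[\ell_0,\ell_1]$. Put $\mathcal N=\gamma_*^2\cE$. This set is thin, and it is empty under \eqref{geo}. If $\ell$ has limits $\ell_+\ne\ell_-$, we put $\mathcal N=\emptyset$ instead. In that case, given $\eps$, Proposition \ref{prop:E} lets us choose $\vartheta$ so that $\gamma_*=\vartheta\ell_++(1-\vartheta)\ell_-$ satisfies $\eps/\gamma_*^2\notin\cE$.

In both cases, for $\eps\notin\mathcal N$ we have $\eta(\nu_j)\to0$ and $L_{\nu_j}(0)\to\gamma_*$, and $\gamma_*$ has an admissible neighborhood $\Gamma$ in $[\ell_0,\ell_1]$. This fixes $M$. Given the data, put $R=C_1\mathcal D+1$ and take $\eta_0$ from Proposition \ref{prop:true}. Choose $T_1$ with $C_1\rho(T_1)^{-1}R^2<1/2$ and $\rho(T_1)^{-4}\le\eta_0/2$. For large $j$, the measure $\nu=\nu_j$ satisfies the hypotheses of Propositions \ref{prop:fixed} and \ref{prop:true}. It remains to take $n$ large.
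\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Choose $\delta_0>0$ and a function $\tilde\ell$ that satisfies \eqref{hypl} and equals $\ell$ on $[-2\delta_0,2\delta_0]$. We apply the previous results to $\tilde\ell$, with
\[
\mathcal N_0=\ell(0)^2\cE,\qquad\Gamma=\{\ell(0)\},\qquad T_1=T/2,
\]
and with $\nu$ the Dirac mass at $0$. Then $S_\nu=0$. So \eqref{small} holds for a small $R$ and all sufficiently small $\mathcal D$. We obtain a null control and a quasi-equilibrium for $\tilde\ell$.

By \eqref{mn}, the mass of the state satisfies $|\langle y\rangle|\le|\langle y_0\rangle|\le\delta_0$ when $\mathcal D$ is small. By Proposition \ref{prop:wp}, it stays in $(-2\delta_0,2\delta_0)$ under small changes of the followers' controls. For such controls the states and the costs for $\ell$ and $\tilde\ell$ coincide.
\end{proof}

\section{Additional comments and open questions}\label{sec:comments}

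\subsection{The controls obtained}
In the global theorems the leader may oscillate fast and with large amplitude. The frequency is chosen by compactness, so the proof gives no explicit bound for $\|h\|_{L^2}$. Inequality \eqref{growth} says that each $v^i$ is the unique best reply to the other controls. We do not claim that $v$ is the only equilibrium associated with $h$.

\subsection{Exceptional weights}
We have not determined whether $\cE$ can meet $(0,\infty)^N$ when \eqref{geo} fails. If it cannot, Theorems \ref{thm:nash} and \ref{thm:local} hold for all weights. For example, take $\ell(m)=2+\sin m$ and observation regions disjoint from $\cO$. Our results give quasi-equilibria for all weights, and equilibria for almost all weights, including all those with every $\alpha_i/\mu_i$ small enough.

\subsection{Other equations}
Lemma \ref{lem:measures} uses the boundedness of $\ell$, and we leave open the global problem for positive unbounded coefficients. In several space dimensions, Lemma \ref{lem:mass} remains valid, but Section \ref{sec:lin} relies on the spectral gap and would have to be replaced. A leader acting on the boundary would need a different way of prescribing the mass.

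\appendix

\section{Proof of Lemma \ref{lem:spec}}\label{app:spec}

By \eqref{hypa}, $a(x)\ge a(1)x^K$. For $u\in V$ we have $|u(x)|^2\le\|u\|_V^2\int_x^1a^{-1}$, and the last factor is integrable on $(0,1)$ because $K<2$. A bounded sequence in $V$ has a subsequence that converges locally uniformly in $(0,1]$. By dominated convergence, $V\subset H$ is compact. The min-max principle, with test functions supported in $(1/2,1)$, gives $\lambda_k\le Ck^2$.

We now use the multiplier $xu'$, as is done for degenerate waves in \cite{ACL}. For real $u\in D(A)$,
\[
(xa\,u'^2)'=(a-xa')u'^2-2xu'Au,\qquad(xu^2)'=u^2+2xuu',\qquad\|xu'\|\le C\|u\|_V.
\]
Since $au'^2+u^2$ is integrable, $x(au'^2+u^2)\to0$ along some sequence $x\to0$. Integrating, we get for every $\lambda>0$
\begin{equation}\label{rellich}
a(1)u'(1)^2\ge(1-K)\|u\|_V^2+\lambda\|u\|^2-C\|u\|_V\|(A-\lambda)u\|.
\end{equation}
Take $\lambda=\lambda_{k+1}$ and $u\in\operatorname{span}(e_k,e_{k+1})$ with $\|u\|=1$ and $u'(1)=0$. Since $\|u\|_V^2\le\lambda_{k+1}$, we obtain
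\[
\min(1,2-K)\,\lambda_{k+1}\le C\sqrt{\lambda_{k+1}}\,(\lambda_{k+1}-\lambda_k).
\]
Thus $\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k}\ge c>0$. This gives the lower bounds for $\lambda_k$ and $|\lambda_j-\lambda_k|$.

Next, \eqref{rellich} with $u=e_k$ and $\lambda=\lambda_k$ gives $a(1)e_k'(1)^2\ge(2-K)\lambda_k$. The function $E=\lambda_k^{-1}(ae_k')^2+ae_k^2$ satisfies $E'=a'e_k^2\le KE/x$. Hence $E(x)\ge x^KE(1)\ge(2-K)a(1)x^K$. Testing $Ae_k=\lambda_ke_k$ with $\chi^2e_k$ gives
\[
\int_0^1\chi^2a\,(e_k')^2\le2\lambda_k\int_0^1\chi^2e_k^2+4\int_0^1(\chi')^2a\,e_k^2.
\]
Therefore $0<c\le\int_0^1\chi^2E\le C\|e_k\|^2_{L^2(\cO)}$, with constants independent of $k$.\qed

\section{Unique continuation under condition \eqref{geo}}\label{app:uc}

Assume \eqref{geo}, and let $X$ solve $X'=(\bA+B_\kappa)X$ and \eqref{invisible}. We prove that $X=0$.

Let $d_1,\dots,d_p$ be a basis of the span of the $\one_{\cO_{i,d}}$ in $L^\infty(0,1)$. Then $\sum_i\one_{\cO_{i,d}}\psi^i=\sum_jd_j\varrho^j$, where each $\varrho^j$ is a linear combination of the $\psi^i$ with constant coefficients. For some $k_j\in L^\infty(0,1)$,
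\begin{equation}\label{reducedadj}
\phi_t=A\phi-\sum_jd_j\varrho^j+c(t),\qquad\varrho^j_t=-A\varrho^j-k_j\phi,\qquad\varrho^j(0)=0,
\end{equation}
with $c(t)=(\chi,\sum_jd_j\varrho^j(t))$. By \eqref{maxreg}, the $\varrho^j$ are strong solutions. Up to a null set, split $I$ into finitely many sets $\Omega$ of positive measure on which $(d_1,\dots,d_p)$ is a constant vector $d^\Omega$. By \eqref{geo}, these vectors span $\R^p$.

We first show that $c=0$. Fix $\Omega$ and put $u=d^\Omega\cdot\varrho$. Since $\phi=0$ in $I$, we have $u_t+Au=0$ in $I$ and $u=c(t)$ in $\Omega$. The derivative of a Sobolev function vanishes a.e.\ on each level set. Applying this to $u$ and then to $au_x$ gives $Au=0$ a.e.\ in $\Omega$. So $u_t=0$ in $\Omega$, and $u(0)=0$ gives $c=0$.

Thus $Z=(\phi,\varrho)$ solves $Z'=(\bA+B)Z$, with $p$ in place of $N$ and with $B$ a bounded real multiplication operator. The spectral facts of Section \ref{sec:lin} apply to this system. Suppose that $Z\ne0$. By (P3), $P_\zeta Z(t_0)\ne0$ for some eigenvalue $\zeta$ and some $t_0\in(0,\tau_0)$. Let $l\ge0$ be maximal with
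\[
Z_*=(\phi_*,\varrho_*):=(\bA_\zeta-\zeta)^lP_\zeta Z(t_0)\ne0.
\]
Then $Z_*$ is an eigenvector. By (P1), the function $\Phi(s)=(s-\zeta)^l\Phi_\zeta(s)$, with $\Phi_\zeta$ as in \eqref{product}, satisfies the hypothesis of Lemma \ref{lem:filter}. That lemma and (P3) give
\[
\int_{-\tau}^\tau\Theta(t)Z(t_0+t)\,dt=\Psi_\tau(\zeta)Z_*
\]
for small $\tau$. Since $\Psi_\tau(\zeta)\to1$ as $\tau\to0$, we conclude that $\phi_*=0$ in $I$.

The eigenvalue equations now give $\sum_jd_j\varrho_*^j=0$ and $(A+\zeta)\varrho_*^j=0$ in $I$. So $d^\Omega\cdot\varrho_*$ solves a homogeneous second order ODE in $I$, and it vanishes with its derivative at almost every point of $\Omega$. It therefore vanishes in $I$. As the $d^\Omega$ span $\R^p$, we get $Z_*=0$ in $I$.

The pair $(Z_*,aZ_*')$ solves a linear first order system with locally bounded coefficients in $(0,1)$. Hence $Z_*=0$, a contradiction. Thus $\phi=0$, and then $\psi=0$ because $\psi(0)=0$.\qed

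\section{Proof of Proposition \ref{prop:wp}}\label{app:wp}

For $m\in C([0,T])$, let $y_m\in\cW$ solve $y_t+\ell(m)Ay=f$, $y(0)=y_0$. By \eqref{maxreg}, $y_m$ is bounded in $\cW$ independently of $m$, and $\|y_m-y_{\tilde m}\|_{\cW}\le C\|m-\tilde m\|_\infty$. So $m\mapsto\langle y_m\rangle$ is continuous on $C([0,T])$, and its range is bounded in $H^1(0,T)$. Schauder's theorem gives a solution.

If $y$ and $y+w$ are solutions for $f$ and $f+u$, then $w(0)=0$ and
\[
w_t+\ell(\langle y+w\rangle)Aw=u-\big[\ell(\langle y+w\rangle)-\ell(\langle y\rangle)\big]Ay.
\]
Multiplying by $w$ gives $\frac12\frac{d}{dt}\|w\|^2\le\|u\|\|w\|+\|\ell'\|_\infty\|Ay\|\|w\|^2$. By Gronwall's lemma, $\sup\|w\|\le C\|u\|_{L^2(Q)}$, with $C$ controlled by $\|y\|_{\cW}$. The right side of the equation is then bounded in $L^2(Q)$ by $C\|u\|_{L^2(Q)}$, and \eqref{maxreg} gives the estimate. Taking $u=0$ gives uniqueness.\qed

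\begin{thebibliography}{99}

\bibitem{ACF} F. Alabau-Boussouira, P. Cannarsa, G. Fragnelli. Carleman estimates for degenerate parabolic operators with applications to null controllability. \emph{J. Evol. Equ.} 6 (2006), 161--204.

\bibitem{ACL} F. Alabau-Boussouira, P. Cannarsa, G. Leugering. Control and stabilization of degenerate wave equations. \emph{SIAM J. Control Optim.} 55 (2017), 2052--2087.

\bibitem{AAF} F. D. Araruna, B. S. V. Ara\'ujo, E. Fern\'andez-Cara. Stackelberg--Nash null controllability for some linear and semilinear degenerate parabolic equations. \emph{Math. Control Signals Systems} 30 (2018).

\bibitem{AFGS} F. D. Araruna, E. Fern\'andez-Cara, S. Guerrero, M. C. Santos. New results on the Stackelberg--Nash exact control of linear parabolic equations. \emph{Systems Control Lett.} 104 (2017), 78--85.

\bibitem{AFS} F. D. Araruna, E. Fern\'andez-Cara, M. C. Santos. Stackelberg--Nash exact controllability for linear and semilinear parabolic equations. \emph{ESAIM Control Optim. Calc. Var.} 21 (2015), 835--856.

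\bibitem{CL} M. Chipot, B. Lovat. Some remarks on non local elliptic and parabolic problems. \emph{Nonlinear Anal.} 30 (1997), 4619--4627.

\bibitem{CGR} J.-M. Coron, S. Guerrero, L. Rosier. Null controllability of a parabolic system with a cubic coupling term. \emph{SIAM J. Control Optim.} 48 (2010), 5629--5653.

\bibitem{DLV} R. Demarque, J. L\'imaco, L. Viana. Local null controllability for degenerate parabolic equations with nonlocal term. \emph{Nonlinear Anal. Real World Appl.} 43 (2018), 523--547.

\bibitem{DL} J. I. D\'iaz, J.-L. Lions. On the approximate controllability of Stackelberg--Nash strategies. In \emph{Ocean Circulation and Pollution Control}, Springer, 2004, 17--27.

\bibitem{FR} H. O. Fattorini, D. L. Russell. Exact controllability theorems for linear parabolic equations in one space dimension. \emph{Arch. Rational Mech. Anal.} 43 (1971), 272--292.

\bibitem{FLM} E. Fern\'andez-Cara, J. L\'imaco, S. B. de Menezes. Null controllability for a parabolic equation with nonlocal nonlinearities. \emph{Systems Control Lett.} 61 (2012), 107--111.

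\bibitem{FST} C. Foias, G. R. Sell, R. Temam. Inertial manifolds for nonlinear evolutionary equations. \emph{J. Differential Equations} 73 (1988), 309--353.

\bibitem{FI} A. V. Fursikov, O. Yu. Imanuvilov. \emph{Controllability of Evolution Equations}. Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{GLY} A. S. Gamboa, J. L\'imaco, L. P. Yapu. Nash--Stackelberg controllability for coupled systems of degenerate equations in non-cylindrical domains. arXiv:2602.07582, 2026.

\bibitem{LBSY} J. L\'imaco, J. C. Barreira, S. Silva, L. P. Yapu. Hierarchical null controllability of a degenerate parabolic equation with nonlocal coefficient. arXiv:2509.19505, 2025.

\bibitem{Lions} J.-L. Lions. Some remarks on Stackelberg's optimization. \emph{Math. Models Methods Appl. Sci.} 4 (1994), 477--487.

\bibitem{LTT} Y. Liu, T. Takahashi, M. Tucsnak. Single input controllability of a simplified fluid-structure interaction model. \emph{ESAIM Control Optim. Calc. Var.} 19 (2013), 20--42.

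\bibitem{Loli} C. Loli, G. J. Bautista, J. L\'imaco, R. Lobosco, D. Nina-Huaman, L. P. Yapu. Hierarchical local null controllability for a non-degenerate quasi-linear parabolic system. arXiv:2608.24379, 2026.

\bibitem{LK} W. A. J. Luxemburg, J. Korevaar. Entire functions and M\"untz--Sz\'asz type approximation. \emph{Trans. Amer. Math. Soc.} 157 (1971), 23--37.

\bibitem{MT} S. Micu, T. Takahashi. Local controllability to stationary trajectories of a Burgers equation with nonlocal viscosity. \emph{J. Differential Equations} 264 (2018), 3664--3703.

\bibitem{ZS} G. Zames, N. A. Shneydor. Dither in nonlinear systems. \emph{IEEE Trans. Automat. Control} 21 (1976), 660--667.

\end{thebibliography}

\end{document}
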